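\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\avg}{avg}

\title{A Short Proof of the Finite Sample Bound for Learning\\
Linearized Models under Initialization Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearization of a nonlinear system can be estimated from many one-step experiments started near an operating point. Xin, She, Dou, Chiu and Sundaram bounded the error of this procedure when the starting points are confined to a given region. Their proof passes through a self-normalized martingale inequality and a determinant estimate. We give a short, self-contained proof that needs neither. The estimator multiplies the data by a deterministic matrix, and one bound on the norm of that matrix controls the effects of both noise and nonlinearity. The probabilistic step uses only the inequalities of Jensen and Markov. The resulting bound is at most the original one, term by term, and it holds with half the burn-in time.
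\end{abstract}

\section{Introduction}\label{sec:intro}
Controllers for nonlinear plants are often designed from a linear model fitted to data. The fitted model is affected by process noise and by the terms that linearization discards. A finite sample bound says how large these two effects can be after a given number of experiments.

Finite sample bounds for linear systems use either many independent trajectories \cite{dean} or a single one \cite{sarkar}. Along a single trajectory, the regressors depend on earlier noise. A standard way to handle this dependence is to combine the self-normalized martingale inequality of \cite{abbasi} with a covering of the unit sphere; see the tutorial \cite{ziemann}.

The closest papers to this one are \cite{xin25} and its conference version \cite{xin23}. They estimate the linearization of a nonlinear system from one-step experiments with prescribed initial conditions, and \cite{xin25} restricts those conditions to a feasible region. The proof of \cite[Theorem~1]{xin25}, which is the only one we know of, follows the martingale route. It bounds both extreme eigenvalues of the Gram matrix, adds an auxiliary regularizer using two matrix monotonicity lemmas, invokes a vector-valued form of the inequality of \cite{abbasi}, and estimates a determinant. A separate matrix estimate handles the nonlinearity.

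However, the regressors in this problem do not depend on the noise, so self-normalization can be dropped. What remains is the spectral norm of a sub-Gaussian random matrix, for which several methods are known. The textbook method constructs nets, bounds their size, controls the discretization error and takes a union bound \cite[Chapter~4]{vershynin}. The paper \cite{liu} instead averages the moment generating function over two spheres. It obtains better constants than we do, using an estimate for ratios of Bessel functions. The paper \cite[Section~2.1]{zhiv}, building on the PAC-Bayesian method of \cite{catoni}, treats sample covariance matrices by applying entropy duality to uniform distributions on nested balls. We borrow the nested balls from \cite{zhiv} and the averaging scheme from \cite{liu}. Used together, they need only a set inclusion and Jensen's inequality. We do not claim these devices, or the resulting concentration inequality, as new.

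This paper makes two contributions.
\begin{itemize}
\item We prove \cite[Theorem~1]{xin25} in full, with its constants, from first principles. The proof uses no martingale, net, union bound, determinant, or upper bound on the Gram matrix.
\item The same argument gives a somewhat sharper statement. The noise term no longer depends on the center of the experiments, the summand that couples regularization to nonlinearity in the last term disappears, and the minimum number of experiments is halved.
\end{itemize}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:problem} recalls the setting of \cite{xin25}. Section~\ref{sec:analysis} derives the bound from two lemmas, and Section~\ref{sec:conclusion} concludes. Both lemmas are proved in the appendix.

\section{Notation}\label{sec:notation}
A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_1$ for the $l_1$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_j$, and $I$ is the identity matrix. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. The integral of a function $g$ over a set $D$, divided by the volume of $D$, is written $\avg_D g$. Logarithms are natural.

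\section{Problem Formulation and System Identification Algorithm}\label{sec:problem}
The model, assumptions and algorithms below are those of \cite{xin25}. The state $x_k\in\mathbb{R}^n$ and input $u_k\in\mathbb{R}^p$ are stacked into $z_k\in\mathbb{R}^d$, where
\[
d=n+p.
\]
The system is $x_{k+1}=f(z_k)+w_k$, with $f$ twice continuously differentiable and $f(0)=0$. We wish to estimate the Jacobian $\Theta=\begin{bmatrix}A&B\end{bmatrix}\in\mathbb{R}^{n\times d}$ of $f$ at the origin. Write $h(z)=f(z)-\Theta z$ for the remainder.

\begin{assumption}\label{ass:remainder}
The constants $c>0$ and $\beta\geq0$ are such that $|h_j(z)|\leq\beta\|z\|_1^2$ for $j=1,\ldots,n$ whenever $\|z\|_1<c$.
\end{assumption}

For $i=1,\ldots,N$, experiment $i$ starts at a chosen point $z_0^i$ and returns
\[
x_1^i=\Theta z_0^i+w_0^i+h(z_0^i).
\]
The noise vectors $w_0^i$ are independent and sub-Gaussian with parameter $\sigma_w^2$, that is,
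\begin{equation}\label{eq:subg}
\mathbb{E}\exp(a'w_0^i)\leq\exp(\sigma_w^2\|a\|^2/2)\qquad\text{for all }a\in\mathbb{R}^n.
\end{equation}
Starting points must lie in a feasible region $S\subseteq\mathbb{R}^d$. They are specified by a center $m\in\mathbb{R}^d$ and a step $q>0$.

\begin{assumption}\label{ass:feasible}
The $2d$ points $m\pm qe_j$, $j=1,\ldots,d$, belong to $S$.
\end{assumption}

\begin{algo}[Data acquisition]\label{algo1}
Take $z_0^1,\ldots,z_0^N$ by cycling through the list
\[
m+qe_1,\ \ldots,\ m+qe_d,\ m-qe_1,\ \ldots,\ m-qe_d,
\]
and record $x_1^1,\ldots,x_1^N$.
\end{algo}

Let $X$, $Z$, $W$ and $R$ be the matrices whose $i$-th columns are $x_1^i$, $z_0^i$, $w_0^i$ and $h(z_0^i)$, respectively. Then $X=\Theta Z+W+R$.

\begin{algo}[Regularized least squares]\label{algo2}
Given $\lambda\geq0$, return $\hat\Theta=XK$, where
\[
G=ZZ'+\lambda I,\qquad K=Z'G^{-1}.
\]
\end{algo}

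Lemma~\ref{lem:gain} below shows that $G$ is invertible once $N\geq2d$. Since $ZK=I-\lambda G^{-1}$, the error is
\begin{equation}\label{eq:error}
\hat\Theta-\Theta=WK+RK-\lambda\Theta G^{-1}.
\end{equation}
The only random matrix on the right is $W$.

\section{Theoretical Analysis}\label{sec:analysis}
All three terms of \eqref{eq:error} will be bounded through the single quantity
\begin{equation}\label{eq:mu}
\mu=\frac{Nq^2}{2d}+\lambda=\frac{Nq^2}{2d}(1+2\gamma),
\qquad\text{where }\gamma=\frac{\lambda d}{Nq^2}.
\end{equation}

\subsection{Intermediate results}
The first lemma turns persistent excitation into a bound on $K$. Its first inequality is the lower bound of \cite[Lemma~1]{xin25}, which we reprove, by the same cancellation, for a wider range of $N$.

\begin{lemma}\label{lem:gain}
If the data come from Algorithm~\ref{algo1} and $N\geq2d$, then $G\succeq\mu I$ and $\|K\|\leq1/\sqrt{\mu}$.
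\end{lemma}

The second lemma contains all of the probability in the proof.

\begin{lemma}\label{lem:noise}
Under the conditions of Lemma~\ref{lem:gain}, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|WK\|\leq\frac92\,\sigma_w\sqrt{\frac{\log(3^{n+d}/\delta)}{2\mu}}.
\]
\end{lemma}

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:remainder} and~\ref{ass:feasible} hold, and let $\hat\Theta$ be produced by Algorithms~\ref{algo1} and~\ref{algo2} with $N\geq2d$. Suppose that $\|m\|_1+q<c$ and that $\|m\|_1\leq(\sqrt b-1)q$ for some $b>0$. Then for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\|\hat\Theta-\Theta\|\leq
\underbrace{\frac{\frac92\sigma_w\sqrt{\log\frac{3^n}{\delta}+d\log3}}{\sqrt{Nq^2/d+2\lambda}}}_{\text{noise}}
+\underbrace{\sqrt{\frac{2nd}{1+2\gamma}}\,\beta bq}_{\text{nonlinearity}}
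+\underbrace{\frac{2d\lambda\|\Theta\|}{2\lambda d+Nq^2}}_{\text{regularization}}.
\end{equation}
\end{theorem}

\begin{proof}
Every starting point satisfies $\|z_0^i\|_1\leq\|m\|_1+q$, which is less than $c$ and at most $\sqrt b\,q$. By Assumption~\ref{ass:remainder}, each entry of $R$ is at most $\beta bq^2$ in absolute value, so $\|R\|\leq\|R\|_F\leq\sqrt{nN}\,\beta bq^2$. Now \eqref{eq:error} and Lemma~\ref{lem:gain} give
\[
\|\hat\Theta-\Theta\|\leq\|WK\|+\frac{\sqrt{nN}\,\beta bq^2}{\sqrt\mu}+\frac{\lambda\|\Theta\|}{\mu}.
\]
Bounding $\|WK\|$ by Lemma~\ref{lem:noise} and substituting \eqref{eq:mu} gives \eqref{eq:new}.
\end{proof}

\begin{corollary}[Theorem~1 of \cite{xin25}]\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:main}, and in particular when $N\geq4d$ as in \cite{xin25}, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\begin{aligned}
\|\hat\Theta-\Theta\|\leq{}&
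\frac{5\sigma_w\sqrt{\log\frac{9^n}{\delta}+d\log\bigl(1+\frac{4\|m\|^2d+4q^2}{q^2}\bigr)}}{\sqrt{Nq^2/d+\lambda}}
+\sqrt{\frac{2(n^2+np)}{1+\gamma}}\,\beta bq\\
&+\frac{2d\bigl(\lambda\|\Theta\|+\sqrt{\lambda Nn\beta^2b^2q^4}\bigr)}{2\lambda d+Nq^2}.
\end{aligned}
\end{equation}
\end{corollary}

\begin{proof}
The argument of the second logarithm in \eqref{eq:old} is at least $5$, and $n^2+np=nd$. Since $\lambda,\gamma\geq0$, each term of \eqref{eq:new} is at most the corresponding term of \eqref{eq:old}.
\end{proof}

\begin{remark}
We add three observations, none of which is needed for the proof.

\textbf{Where the simplification comes from:}
The proof in \cite{xin25} splits $WK$ into the factors $WZ'G^{-1/2}$ and $G^{-1/2}$ and treats the first as a self-normalized sum. This brings in a determinant, hence the largest eigenvalue of $ZZ'$, and hence $\|m\|$. For $RK$, it applies the triangle inequality to $K'K=G^{-1}-\lambda G^{-2}$, which produces the square root in the last term of \eqref{eq:old}. We discard $-\lambda G^{-2}$, which is negative semidefinite, and use the resulting bound on $K$ for both $WK$ and $RK$.

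\textbf{Rates and the feasible region:}
For $\lambda=0$, $m=0$ and $b=1$, we recover the rates of \cite{xin25}: $\mathcal{O}(N^{-1/2})$ when $\beta=0$ and $q$ is fixed, and $\mathcal{O}(N^{-1/4})$ when $q$ can be taken proportional to $N^{-1/4}$. Moving the center away from the origin affects only the nonlinearity term of \eqref{eq:new}.

\textbf{Systems with an offset:}
The paper \cite{xin23} also estimates $f(0)$ by appending a row of ones to $Z$, and takes $m=0$ and $q\leq\sqrt d$. For a test vector $(v,s)\in\mathbb{R}^d\times\mathbb{R}$, the sum \eqref{eq:cycle} in the appendix becomes $2ds^2+2q^2\|v\|^2\geq2q^2(s^2+\|v\|^2)$. Lemma~\ref{lem:gain} therefore holds with the same $\mu$. As $K$ now has $d+1$ columns, we obtain \eqref{eq:new} with $b=1$ and with $(d+1)\log3$ in place of $d\log3$. This implies \cite[Theorem~1]{xin23} as well.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
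We gave an elementary proof of the finite sample bound of \cite{xin25}, in a slightly sharper form. Pairing opposite experiments bounds the matrix $K$, and averaging a scalar moment generating function over two balls bounds the noise term. The argument relies on the initial conditions being fixed in advance. It does not cover experiments chosen from earlier observations, for which self-normalized inequalities remain the natural tool.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:gain}}
Fix $v\in\mathbb{R}^d$. Each complete cycle of Algorithm~\ref{algo1} contributes
\begin{equation}\label{eq:cycle}
\sum_{j=1}^d\bigl[(v'm+qv_j)^2+(v'm-qv_j)^2\bigr]=2d(v'm)^2+2q^2\|v\|^2
\end{equation}
to the sum of squares $v'ZZ'v=\sum_i(v'z_0^i)^2$. There are $\lfloor N/(2d)\rfloor\geq N/(4d)$ complete cycles, because $\lfloor x\rfloor\geq x/2$ for $x\geq1$. Hence $ZZ'\succeq\frac{Nq^2}{2d}I$, that is, $G\succeq\mu I$. It follows that
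\[
K'K=G^{-1}(G-\lambda I)G^{-1}\preceq G^{-1}\preceq\mu^{-1}I,
\]
so $\|K\|\leq1/\sqrt\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
Let $D=\{(y,v)\in\mathbb{R}^n\times\mathbb{R}^d:\|y\|\leq1,\ \|v\|\leq1\}$. Given any $M\in\mathbb{R}^{n\times d}$, choose unit vectors $y_*,v_*$ with $y_*'Mv_*=\|M\|$, and put
\[
D_*=\tfrac23(y_*,v_*)+\tfrac13D.
\]
The set $D_*$ lies in $D$ by convexity and occupies a fraction $3^{-(n+d)}$ of its volume. It is a product of two balls, so the average of the bilinear form $y'Mv$ over $D_*$ is its value at their centers, namely $\frac49\|M\|$. Jensen's inequality and the positivity of the exponential give
\begin{equation}\label{eq:avg}
e^{\frac49\|M\|}\leq\avg_{D_*}e^{y'Mv}\leq3^{n+d}\avg_De^{y'Mv}.
\end{equation}
The set $D$ on the right does not depend on $M$.

We may assume $\sigma_w>0$, since otherwise $W=0$ almost surely. Put $L=\log(3^{n+d}/\delta)$ and $t=\sqrt{2\mu L}/\sigma_w$. For fixed $(y,v)\in D$, the sum $y'WKv=\sum_i(Kv)_i\,y'w_0^i$ has deterministic coefficients $(Kv)_i$. By independence, \eqref{eq:subg} and Lemma~\ref{lem:gain},
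\[
\mathbb{E}\,e^{t\,y'WKv}
\leq\exp\Bigl(\frac{t^2\sigma_w^2\|y\|^2\|Kv\|^2}{2}\Bigr)
\leq\exp\Bigl(\frac{t^2\sigma_w^2}{2\mu}\Bigr)=e^L.
\]
Apply \eqref{eq:avg} to $M=tWK$ and take expectations. The integrand is positive, so $\mathbb{E}$ and $\avg_D$ may be exchanged, and
\[
\mathbb{E}\,e^{\frac49t\|WK\|}\leq3^{n+d}e^L=\delta e^{2L}.
\]
By Markov's inequality, $\frac49t\|WK\|\leq2L$ with probability at least $1-\delta$. On this event,
\[
\|WK\|\leq\frac{9L}{2t}=\frac92\,\sigma_w\sqrt{\frac{L}{2\mu}},
\]
as claimed. \qed

\end{document}
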